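\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Nd}{Nd}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Core}{Core}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Exact Discovery of Summary Causal Graphs without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the acyclic summary causal graph of a time series, with both lagged and instantaneous relations, can be recovered from its distribution. Earlier nonparametric guarantees assume faithfulness. Assuming instead the weaker intersection property, we show that a minimal summary graph is identifiable if and only if one conditional transfer entropy is positive on each edge of its transitive reduction. For $d$ series and $m\ge d$ edges, we recover the oriented graph and check this condition with $O(m\log(d^2/m))$ conditional independence tests. This number is optimal, including its leading constant when $m=o(d^2)$. When the condition fails, all identifiable ancestral relations can still be found with polynomially many tests. For linear Gaussian series we also allow lagged feedback, and obtain a polynomial-time estimator whose sample size is logarithmic in $d$.
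\end{abstract}

\section{Introduction}

When many quantities are recorded over time, a first question is which of them act on which others. The full-time causal graph answers it with one vertex for each variable $X^p_t$. The following smaller graph has one vertex for each series.

\begin{Definition}[Summary causal graph \cite{ADG,PJS}]
The summary causal graph of $X=(X^1,\dots,X^d)$ has vertex set $V=\{1,\dots,d\}$. For $p\neq q$, it has an edge $p\to q$ if $X^p_{t-h}$ is a direct cause of $X^q_t$ for some $h\ge0$. The edge is \emph{instantaneous} if this holds for $h=0$ and \emph{lagged} if it holds for some $h>0$; it may be both. The series $X^p$ is \emph{self-causal} if $X^p_{t-h}$ is a direct cause of $X^p_t$ for some $h>0$. Self-loops are not counted as edges.
\end{Definition}

Assaad, Devijver and Gaussier \cite{ADG} learn this graph directly. They assume the causal Markov condition, faithfulness, causal sufficiency, first-order self-causation and an acyclic summary graph. Given perfect conditional independence information, their Theorems~1 and~2 state that the algorithm \texttt{PCTMI} finds the skeleton and the Markov equivalence class. Further edges are oriented when no other collider-free path joins their endpoints. Their bound on the number of tests is $d^2(d-1)^{k-1}/(k-1)!$ for maximal degree $k$.

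Under the same assumptions, the oriented graph is known to be identifiable \cite{PJS}. Both results rest on faithfulness, which forbids every cancellation between paths and whose quantitative form is very restrictive \cite{Uhler}. We find the exact condition that should replace it, and the cost of discovery under that condition. Our contributions are the following.
\begin{itemize}
\item We prove that the summary graph is identifiable if and only if each edge of its transitive reduction \emph{transmits} the past of its cause (Theorem~\ref{thm:main}). This condition concerns only the mechanisms at the two ends of the edge, and is strictly weaker than the assumptions of \cite{ADG}.
\item We give an algorithm that returns the oriented graph and decides whether it is identifiable (Theorem~\ref{thm:algo}). With no bound on degrees, it uses $(1+o(1))\,m\log_2(d^2/m)$ tests when $d\le m=o(d^2)$, which is asymptotically optimal (Theorem~\ref{thm:tests}).
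\item Whether or not the graph is identifiable, we find all its identifiable ancestral relations (Theorem~\ref{thm:anc}). The procedure remains sound under memoryless hidden common causes and, for maximal lag one, under different sampling rates (Property~\ref{prop:hidden}).
\item For linear Gaussian series with lagged feedback, we recover the graph in polynomial time from $O(\beta^{-2}\log d)$ observations, where $\beta$ is a local signal strength. This rate is optimal (Theorem~\ref{thm:sample}).
\end{itemize}

Section~\ref{sec:rw} reviews earlier results. Section~\ref{sec:meas} defines the information measures and the transmission condition. Section~\ref{sec:disc} contains the identifiability theorem and the algorithm, Section~\ref{sec:cx} studies the cost of discovery, and Section~\ref{sec:concl} discusses limitations.

\section{Related Work}\label{sec:rw}

Without instantaneous relations, Granger causality \cite{Granger} and its information-theoretic forms \cite{Schreiber,Sun} determine the graph, and positivity can replace faithfulness \cite{Quinn}. The outflow used below is a conditional transfer entropy of this familiar kind.

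With instantaneous relations, the closest result is Theorem~1 of Peters, Janzing and Sch\"olkopf \cite{PJS}. It gives two sufficient conditions for identifiability. The first is that the mechanisms belong to an identifiable functional class, which excludes general linear Gaussian models. The second combines faithfulness, self-causation and an acyclic summary graph. Their algorithm removes sinks by means of $O(d^2)$ model fits and residual tests. The guarantees of \texttt{PCMCI}$^+$ \cite{Runge} and the orientability criterion of \cite{Loranchet} also assume faithfulness. In linear models, Reale et al.\ \cite{Reale} orient instantaneous edges through excluded lags, and Dimovska and Materassi \cite{Dimovska} reconstruct triangle-free networks with a verification of correctness. Veedu, Deka and Salapaka \cite{Veedu} obtain optimal sample sizes for acyclic networks whose noises have equal spectra, by a search over parent sets. We know of no earlier necessary and sufficient condition for unrestricted mechanisms.

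For general directed acyclic graphs (DAGs), faithfulness allows the equivalence class to be learned with $d^{O(s)}$ tests, where $s$ is the size of its largest undirected clique \cite{Mones}; this builds on \cite{Shiragur}. Interventions have been used to learn causal orders \cite{Tian}, to learn transitive reductions \cite{Kocaoglu}, and to relax faithfulness \cite{Mazaheri}. In our argument, the past of a series plays a role similar to an intervention on its present.

We use several known tools: the minimal graph attached to an order \cite{Pearl}, greedy elimination in antimatroids \cite{Korte}, recursive removal with local updates \cite{Mokhtarian}, unbounded binary search \cite{Bentley}, and linear programs of Dantzig type \cite{Candes,Han}.

\section{Information Measures for Ordering Time Series}\label{sec:meas}

\subsection{Compatible Graphs}

The series take values in standard Borel spaces, and $\gamma\ge1$ is a known bound on the lags. We fix an instant $t$ and write
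\[
P^p=(X^p_{t-\gamma},\dots,X^p_{t-1}),\qquad Y^p=X^p_t
\]
for the past and the present of $X^p$. For $A\subseteq V$, we put $P^A=(P^p)_{p\in A}$, $Y^A=(Y^p)_{p\in A}$ and $A-p=A\setminus\{p\}$. In a DAG, $\Pa(q)$, $\An(q)$ and $\Nd(q)$ are the parents, ancestors and non-descendants of $q$, with $q\in\An(q)$ and $q\notin\Nd(q)$. A set is \emph{ancestral} if it contains the parents of its elements. A \emph{sink} of $A$ is an element of $A$ with no child in $A$.

Conditional independence always satisfies decomposition, weak union and contraction. Throughout the paper we also assume the \emph{intersection property}: for disjoint finite sets of observed variables,
\[
Z_1\ind Z_2\mid Z_3,Z_4\quad\text{and}\quad Z_1\ind Z_3\mid Z_2,Z_4\quad\Longrightarrow\quad Z_1\ind (Z_2,Z_3)\mid Z_4 .
\]
It holds when the finite-dimensional distributions have positive densities with respect to product measures. It also holds under faithfulness, because d-separation satisfies it \cite{Pearl}. It therefore adds nothing to the assumptions of \cite{ADG}.

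\begin{Definition}[Compatibility and identifiability]
A DAG $\G$ on $V$ is \emph{compatible} if, for every $q$, the conditional law of $Y^q$ given $(P^V,Y^{\Nd(q)})$ depends only on $(P^q,P^{\Pa(q)},Y^{\Pa(q)})$. This law is the \emph{mechanism} $K_q$ of $q$. A compatible graph is \emph{minimal} if no proper subgraph is compatible. It is \emph{identifiable} if it is the only minimal compatible graph.
\end{Definition}

To check compatibility, one may replace $\Nd(q)$ by the predecessors of $q$ in a single topological order. This is the equivalence of the ordered and local Markov properties of a DAG \cite{Lauritzen}, applied to the $2d$ blocks $P^p,Y^p$ with a complete graph on the $P^p$.

Under causal sufficiency and the causal Markov condition, an acyclic summary causal graph is compatible. Minimality says that none of its edges is superfluous, and it follows from faithfulness. Conversely, let $X$ be a stationary Markov process of order $\gamma$. Running the mechanisms of any compatible graph with independent noises reproduces the transition kernel of $X$. Two minimal compatible graphs thus give two causal models with the same observational distribution, and no method can tell them apart.

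\begin{Example}\label{ex:cancel}
With independent Gaussian noises of arbitrary positive variances, let
\[
X^1_t=\tfrac12X^1_{t-1}+\xi^1_t,\qquad
X^2_t=\tfrac12X^2_{t-1}+X^1_t+\xi^2_t,\qquad
X^3_t=\tfrac12X^3_{t-1}+X^2_t-X^1_t+\xi^3_t .
\]
Then $X^3_t=\frac12X^3_{t-1}+\frac12X^2_{t-1}+\xi^2_t+\xi^3_t$, so $X^3_t\ind X^1_t\mid X^2_{t-1},X^3_{t-1}$. Faithfulness fails, and a search for separating sets among the time points deletes the edge $1\to3$. Neither condition of \cite{PJS} applies. We will see that the graph is nevertheless identifiable.
\end{Example}

\subsection{Outflow and Inflow}

We write $I$ for conditional mutual information. Only its vanishing matters, and deciding whether it vanishes is one conditional independence test.

\begin{Definition}[Outflow and inflow]
For $p,q\in A\subseteq V$ and $B\subseteq A-q$, let
\begin{align*}
\Out(p;A)&=I\big(P^p;Y^{A-p}\mid P^{V-p}\big),\\
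\In(B,q;A)&=I\big((P^B,Y^B);Y^q\mid P^{V\setminus B},Y^{(A-q)\setminus B}\big).
\end{align*}
We say that $p$ is \emph{removable} from $A$ if $\Out(p;A)=0$, and we put $\Pa_A(q)=\{p\in A-q:\In(\{p\},q;A)>0\}$.
\end{Definition}

\begin{Property}\label{prop:basic}
Let $p,q\in A$.
\begin{enumerate}
\item[(i)] If $p$ is removable from $A$, it is removable from every subset of $A$ that contains it.
\item[(ii)] For $B\subseteq A-q$, $\In(B,q;A)=0$ if and only if $B\cap\Pa_A(q)=\emptyset$.
\item[(iii)] If $p\neq q$ and $p\notin\Pa_A(q)$, then $\Out(p;A)=\Out(p;A-q)$.
\end{enumerate}
\end{Property}

\begin{proof}
Part (i) is decomposition. In (ii), the direct implication is weak union, and the converse follows by repeated use of intersection. For (iii), the chain rule gives
\begin{equation}\label{eq:chain}
\Out(p;A)=\Out(p;A-q)+I\big(P^p;Y^q\mid P^{V-p},Y^{A-p-q}\big),
\end{equation}
and the last term is at most $\In(\{p\},q;A)=0$.
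\end{proof}

\begin{Definition}[Valid order]
Let $\pi=(v_1,\dots,v_d)$ be an order of $V$, and let $A_i=\{v_1,\dots,v_i\}$. The order is \emph{valid} if $v_i$ is removable from $A_i$ for every $i$. We denote by $\G_\pi$ the DAG in which $v_i$ has parents $\Pa_{A_i}(v_i)$.
\end{Definition}

\begin{Property}\label{prop:orders}
\leavevmode
\begin{enumerate}
\item[(i)] Every topological order $\pi$ of a compatible graph $\G$ is valid, and $\G_\pi\subseteq\G$.
\item[(ii)] If $\pi$ is valid, then $\G_\pi$ is a minimal compatible graph.
\item[(iii)] If $\G$ is minimal compatible and $q$ is a sink of an ancestral set $A$, then $\Pa(q)=\Pa_A(q)$.
\item[(iv)] If $\pi$ is valid and $A\neq\emptyset$, the last element of $A$ in $\pi$ is removable from $A$.
\end{enumerate}
\end{Property}

\begin{proof}
(i) For $j<i$, the vertex $v_i$ is neither $v_j$ nor a parent of $v_j$. Hence $Y^{v_j}\ind P^{v_i}\mid P^{V-v_i},Y^{A_{j-1}}$. The chain rule over $j<i$ gives $\Out(v_i;A_i)=0$. If $p\in A_{i-1}$ is not a parent of $v_i$, compatibility and weak union give $\In(\{p\},v_i;A_i)=0$. Thus $\G_\pi\subseteq\G$.

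(ii) Let $q=v_i$. Split $(P^V,Y^{A_{i-1}})$ into the block $P^q$, the blocks $(P^p,Y^p)$ for $p\in A_{i-1}$, and the blocks $P^{v_j}$ for $j>i$. If $p\in A_{i-1}\setminus\Pa_{A_i}(q)$, then by definition $Y^q$ is independent of $(P^p,Y^p)$ given all the other blocks. For $j>i$, validity gives $P^{v_j}\ind Y^{A_i}\mid P^{V-v_j}$. By weak union, $Y^q$ is independent of $P^{v_j}$ given all the other blocks. Intersection allows us to drop all these blocks at once, so $\G_\pi$ is compatible. A compatible subgraph of $\G_\pi$ has $\pi$ as a topological order, and therefore contains $\G_\pi$ by (i).

(iii) Choose a topological order $\pi$ whose prefix ending at $q$ is $A$. By (i), (ii) and minimality, $\G_\pi=\G$.

(iv) If the last element is $v_i$, then $A\subseteq A_i$, and Property~\ref{prop:basic}(i) applies.
\end{proof}

\subsection{Transmission Principle}

\begin{Definition}[Transmitting edge]
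An edge $p\to q$ of a DAG is \emph{primary} if there is no other directed path from $p$ to $q$, that is, if it belongs to the transitive reduction. A primary edge \emph{transmits} if $\Out(p;\An(q))>0$.
\end{Definition}

Let $p\to q$ be a primary edge, and put $N=\An(q)-p-q$. No element of $N$ is a descendant of $p$, so $N$ and $N\cup\{p\}$ are ancestral. If the graph is compatible, Property~\ref{prop:orders}(i) gives $\Out(p;N\cup\{p\})=0$, and \eqref{eq:chain} becomes
\begin{equation}\label{eq:local}
\Out(p;\An(q))=I\big(P^p;Y^q\mid P^{V-p},Y^N\big).
\end{equation}
Moreover, the conditional law of $Y^q$ given $(P^V,Y^N)$ is
\begin{equation}\label{eq:kernel}
K_{pq}=\int K_q\big(\,\cdot\mid P^q,P^{\Pa(q)},Y^{\Pa(q)-p},Y^p=y\big)\,K_p\big(dy\mid P^p,P^{\Pa(p)},Y^{\Pa(p)}\big).
\end{equation}
With positive densities, the edge fails to transmit exactly when $K_{pq}$ agrees almost everywhere with a kernel that does not involve $P^p$. No other mechanism has any bearing on this. In several common cases, transmission is automatic.

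\begin{Property}\label{prop:suff}
Let the causal Markov condition hold, let the summary causal graph be acyclic and minimal, and let $p\to q$ be primary.
\begin{enumerate}
\item[(a)] If the edge is not instantaneous, it transmits.
\item[(b)] If $X$ is faithful to its full-time graph and $X^p$ is self-causal, the edge transmits.
\end{enumerate}
Suppose further that the series are real-valued, have positive Lebesgue densities, and follow structural equations with independent noises.
\begin{enumerate}
\item[(c)] Let the equations of $p$ and $q$ be linear with additive noise, and let $a_h$ and $b_h$ be the coefficients of $X^p_{t-h}$ in them. The edge transmits if and only if $b_h+b_0a_h\neq0$ for some $1\le h\le\gamma$.
\item[(d)] Let the edge not be lagged, and let $Y^p=g(P^p)+u(P^{\Pa(p)},Y^{\Pa(p)})+\xi^p_t$, with $\xi^p_t$ Gaussian and $g$ continuous and not constant. Then the edge transmits, whatever the mechanism of $q$.
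\end{enumerate}
\end{Property}

\begin{proof}
Put $Z=(P^{V-p},Y^N)$. By Property~\ref{prop:orders}(iii),
\begin{equation}\label{eq:min}
I\big((P^p,Y^p);Y^q\mid Z\big)>0 .
\end{equation}

(a) The Markov condition gives $I(Y^p;Y^q\mid P^p,Z)=0$. By the chain rule, \eqref{eq:local} equals the left side of \eqref{eq:min}.

(b) The full-time graph contains $X^p_{t-h}\to X^q_t$ or $X^p_{t-h}\to X^p_t\to X^q_t$ for some $h\ge1$. This path is not blocked by $Z$.

(c) By substitution, $Y^q$ is the sum of $\sum_{h\ge1}(b_h+b_0a_h)X^p_{t-h}$, a function of $Z$, and the noise $b_0\xi^p_t+\xi^q_t$, which is independent of $(P^p,Z)$. Distinct translates of a probability law are distinct. Hence \eqref{eq:local} vanishes if and only if the first sum is almost surely a function of $Z$. As the density is positive, this happens exactly when all its coefficients vanish.

(d) For rational $c$, let $F_{c,z}(y)=\Pr(Y^q\le c\mid Y^p=y,Z=z,P^p=x)$, which does not depend on $x$. We may center the noise $\xi^p_t$; let $\varphi$ be its density. Then
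\[
\Pr(Y^q\le c\mid P^p=x,Z=z)=(F_{c,z}*\varphi)\big(g(x)+u(z)\big).
\]
Suppose that \eqref{eq:local} vanishes. For almost every $z$ and all rational $c$, this continuous function of $x$ is then constant. The real analytic function $F_{c,z}*\varphi$ is thus constant on a nondegenerate interval, and hence on $\mathbb R$. Gaussian convolution is injective on $L^\infty$, so $F_{c,z}$ is almost everywhere constant. This contradicts \eqref{eq:min}.
\end{proof}

\section{Causal Discovery Based on the Outflow}\label{sec:disc}

\subsection{Without Hidden Common Causes}

\subsubsection{Identifiability}

The next property links valid orders to primary edges. Its proof rests on one observation: a vertex that has children always has a primary edge to one of them.

\begin{Property}\label{prop:key}
Let $\G$ be a DAG all of whose topological orders are valid. If every primary edge transmits, there is no other valid order. If a primary edge $p\to q$ does not transmit, some valid order puts $q$ before $p$.
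\end{Property}

\begin{proof}
Suppose that every primary edge transmits, and let $\pi$ be valid. We show by downward induction that every $A_i$ is ancestral, which means that $\pi$ is topological. This is clear for $A_d=V$. Let $A_i$ be ancestral, and suppose that $p=v_i$ has a child in $A_i$. Let $q$ be the first such child in a fixed topological order of $\G$. Any other directed path from $p$ to $q$ would lie in $\An(q)\subseteq A_i$ and pass through an earlier child of $p$. So $p\to q$ is primary. By Property~\ref{prop:basic}(i), $p$ is removable from $\An(q)$, which contradicts transmission. Thus $v_i$ is a sink of $A_i$, and $A_{i-1}$ is ancestral.

Now let $p\to q$ be a primary edge that does not transmit. Take a topological order that lists $N=\An(q)-p-q$ first, then $p$, then $q$. Exchange $p$ and $q$. Only their two removability conditions change. Since the original order is valid, $q$ is removable from $\An(q)$, and hence from $N\cup\{q\}$. By assumption, $p$ is removable from $\An(q)$. The new order is therefore valid.
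\end{proof}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $X$ satisfy the intersection property, and let $\G$ be a minimal compatible graph. Then $\G$ is identifiable if and only if all its primary edges transmit.
\end{Theorem}

\begin{proof}
Suppose that all primary edges transmit. Let $\G'$ be a minimal compatible graph and $\pi$ one of its topological orders. By Property~\ref{prop:orders}, $\pi$ is valid and $\G'=\G_\pi$. By Property~\ref{prop:key}, $\pi$ is a topological order of $\G$, so $\G=\G_\pi$ as well.

Suppose that a primary edge $p\to q$ does not transmit. Property~\ref{prop:key} gives a valid order $\pi$ with $q$ before $p$. Then $\G_\pi$ is a minimal compatible graph without the edge $p\to q$.
\end{proof}

By Property~\ref{prop:suff}(b), the theorem covers every process allowed in \cite{ADG}. By (c), it covers every linear model with positive densities, an acyclic summary graph and self-causal series in which no edge is both instantaneous and lagged. No exceptional parameter values have to be excluded, and the noises may be Gaussian. Example~\ref{ex:cancel} is such a model. The next example shows what a failure looks like.

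\begin{Example}
Let $X^1_t=\frac12X^1_{t-1}+\xi^1_t$ and $X^2_t=\frac12X^2_{t-1}+X^1_t-\frac12X^1_{t-1}+\xi^2_t$, with independent Gaussian noises. Here $b_1+b_0a_1=0$. The two series are autoregressions with correlated innovations $\xi^1_t$ and $\xi^1_t+\xi^2_t$. Regressing the first innovation on the second gives a model with graph $2\to1$ and the same distribution.
\end{Example}

\subsubsection{Graph Construction}

Algorithm~\ref{alg} builds a valid order from its end. After each deletion, it tests again only the parents of the deleted series.

\begin{algorithm}[ht]
\caption{Discovery by removal of series with zero outflow.}\label{alg}
\begin{algorithmic}
\STATE Let $A=V$, and let $\G$ be the empty graph on $V$
\STATE Let $R$ be the set of series that are removable from $V$
\WHILE{$A\neq\emptyset$}
\STATE \textbf{if} $R=\emptyset$ \textbf{then} stop and report that no compatible graph exists
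\STATE Choose $q\in R$, compute $B=\Pa_A(q)$, and add $p\to q$ to $\G$ for all $p\in B$
\STATE Delete $q$ from $A$ and from $R$
\STATE Add to $R$ every $p\in B$ that is removable from $A$
\ENDWHILE
\STATE Return $\G$, and declare it identifiable if and only if all its primary edges transmit
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:algo}
Assume perfect conditional independence information. If no compatible graph exists, Algorithm~\ref{alg} reports it. Otherwise, it returns a minimal compatible graph and decides correctly whether this graph is identifiable.
\end{Theorem}

\begin{proof}
By Property~\ref{prop:basic}(i) and (iii), $R$ is always the set of elements removable from $A$. If a compatible graph exists, so does a valid order, and Property~\ref{prop:orders}(iv) shows that $R\neq\emptyset$ whenever $A\neq\emptyset$. Conversely, if the loop empties $A$, the reverse of the deletion order is a valid order $\pi$ and the output is $\G_\pi$. Property~\ref{prop:orders}(ii) and Theorem~\ref{thm:main} complete the proof.
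\end{proof}

\subsubsection{Orientation without Identifiability}

When there are several minimal compatible graphs, one wants the causal directions on which they agree. For $q\in V$, start from $A=V$ and delete removable elements other than $q$, one at a time, for as long as possible. Let $\Core(q)$ be the remaining set. This takes at most $d(d-1)/2$ tests.

\begin{Theorem}\label{thm:anc}
Suppose that a compatible graph exists. For $p\neq q$, the following are equivalent:
\begin{enumerate}
\item[(i)] $p\in\Core(q)$;
\item[(ii)] $p$ precedes $q$ in every valid order;
\item[(iii)] $p$ is an ancestor of $q$ in every minimal compatible graph.
\end{enumerate}
In particular, all identifiable ancestral relations are found with at most $d^3/2$ tests.
\end{Theorem}

\begin{proof}
In any valid order, the last element of $\Core(q)$ is removable from $\Core(q)$, so it is $q$. Thus (i) implies (ii). If $p$ is not an ancestor of $q$ in a compatible graph, a topological order that begins with $\An(q)$ is valid and puts $q$ before $p$. Thus (ii) implies (iii).

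Finally, by Property~\ref{prop:orders}(iv), the deletions that define $\Core(q)$ can be continued until nothing is left, and the next element deleted is $q$. Reversing them gives a valid order $\pi$ whose prefix ending at $q$ is $\Core(q)$. All ancestors of $q$ in $\G_\pi$ lie in this prefix, so (iii) implies (i).
\end{proof}

\subsection{Extension to Hidden Common Causes and Different Sampling Rates}

Let $\G$ be a DAG, and suppose that at every instant
\[
X^q_t=f_q\big(P^q,P^{\Pa(q)},Y^{\Pa(q)},\xi^q_t\big),
\]
where the vector $\xi_t$ is independent of $(X_s,\xi_s)_{s<t}$. Its coordinates may now be arbitrarily dependent, which accounts for hidden common causes without memory. We consider two sampling schemes.
\begin{itemize}
\item All series are observed at all instants. We then put $r=1$.
\item The maximal lag is $\gamma=1$, and $X^p$ is observed at the multiples of an integer $r_p$. We let $r$ be the least common multiple of the $r_p$, take $t$ to be a multiple of $r$, and compute all measures with $P^p=X^p_{t-r}$.
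\end{itemize}

\begin{Property}\label{prop:hidden}
In both schemes, $\Core(q)\subseteq\An(q)$ for every $q$, where ancestors are taken in $\G$. Equality holds for every $q$ if and only if all primary edges of $\G$ transmit.
\end{Property}

\begin{proof}
If $A$ is ancestral, $Y^A$ is a function of $P^A$ and of $(\xi_s)_{t-r<s\le t}$, and these noises are independent of $P^V$. Hence $Y^A\ind P^p\mid P^{V-p}$ for $p\notin A$, so every topological order of $\G$ is valid. By Property~\ref{prop:orders}(ii), some compatible graph exists, although $\G$ itself need not be one. The equivalence of (i) and (ii) in Theorem~\ref{thm:anc} gives the inclusion. Together with Property~\ref{prop:key}, it gives the case of equality.
\end{proof}

Equality holds, for instance, under faithfulness and self-causation at lag one. Indeed, for an edge $p\to q$, some directed path from $X^p_{t-r}$ or another variable of $P^p$ to $Y^q$ then avoids $P^{V-p}$. For a common sampling rate and no instantaneous relations, Liu et al.\ \cite{Liu} obtain ancestral information under faithfulness, and direct edges under further completeness assumptions. The inclusion in Property~\ref{prop:hidden} needs neither.

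\section{Complexity Analysis}\label{sec:cx}

\subsection{Number of Tests}

In this subsection, logarithms are in base $2$.

\begin{Theorem}\label{thm:tests}
Let $1\le m\le d(d-1)/2$ and $\ell=\log(d^2/m)$. Algorithm~\ref{alg} can be implemented, without knowledge of $m$, so that it uses at most
\[
2d+m\big(\ell+2\log(\ell+1)+4\big)
\]
tests whenever its output has at most $m$ edges. Any algorithm that recovers all identifiable graphs with at most $m$ edges needs $m\max(1,\ell-2)$ tests in the worst case. For $m\ge d$, the optimal number of tests is therefore $\Theta(m\ell)$, and it is $(1+o(1))m\ell$ if $m=o(d^2)$.
\end{Theorem}

\begin{proof}
By Property~\ref{prop:basic}(ii), one test tells whether a given set meets $\Pa_A(q)$. List the elements of $A-q$ and test the whole list. If it contains no parent, stop. Otherwise, find the position $g$ of the first parent, record this parent, discard the first $g$ elements, and repeat.

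We find $g$ by testing prefixes, as in \cite{Bentley}; a prefix longer than the list is truncated. Let $x=\lceil\log g\rceil+1$ be the least positive integer with $2^{x-1}\ge g$. Doubling followed by bisection finds $x$ in at most $2\log x+2$ tests. A second bisection finds $g$ in $\max(x-2,0)\le\log g$ tests. The cost is at most
\[
c(g)=\log g+2\log(\log g+2)+2,
\]
which is concave and increasing on $[1,\infty)$.

Suppose that the output has exactly $m$ edges. The $m$ positions $g$ sum to at most $d^2/2$, so these searches cost at most
\[
m\,c\big(d^2/(2m)\big)=m\big(\ell+2\log(\ell+1)+1\big).
\]
Each edge accounts for at most three more tests: one on the whole list, one for removability and one for transmission. Each series accounts for at most two: its initial removability test and the last test on its list. This gives the stated bound. The bound increases with $m$, and an empty output costs at most $2d$, so it also holds for outputs with fewer edges.

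For the lower bound, note that every DAG is the identifiable graph of the stationary Gaussian process
$X^q_t=\frac12X^q_{t-1}+\sum_{p\in\Pa(q)}X^p_{t-1}+\xi^q_t$.
The number of DAGs with at most $m$ edges and a fixed topological order is at least $2^m$, and at least
\[
\binom{d(d-1)/2}{m}\ge\Big(\frac{d^2}{4m}\Big)^m=2^{m(\ell-2)} .
\]
Each test has two possible answers, and distinct graphs must produce distinct sequences of answers.
\end{proof}

The counting argument also applies when the answers are given by d-separation. Assuming faithfulness would therefore not reduce the leading term.

\subsection{Size of the Tests}

The tests of Algorithm~\ref{alg} involve all the series, whereas those of \texttt{PCTMI} involve only a few. The identifiability result does not depend on this difference.

\begin{Property}\label{prop:small}
Let the causal Markov condition hold, and let the summary causal graph be acyclic and identifiable, with a known bound $k\ge1$ on its in-degrees. Then it can be recovered with $d^{O(k)}$ tests, each involving at most $3k+1$ series over $2\gamma+1$ consecutive instants.
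\end{Property}

\begin{proof}
It is enough to find a sink of a given ancestral set $A$, together with its parents. Let $O^p=(X^p_{t-2\gamma},\dots,X^p_{t-\gamma-1})$. We claim that $p\in A$ is a sink of $A$ if and only if there is a set $U\subseteq A-p$ with $|U|\le k$ such that
\begin{equation}\label{eq:small}
P^p\ind Y^W\mid P^W,O^W,O^p\qquad\text{whenever }U\subseteq W\subseteq A-p\text{ and }|W|\le3k .
\end{equation}

If $p$ is a sink, take $U=\Pa(p)$. No series of $W$ is a descendant of $p$. For $t-\gamma\le s<t$, the Markov condition thus gives
$X^p_s\ind Y^W\mid P^W,O^W,O^p,X^p_{t-\gamma},\dots,X^p_{s-1}$.
Contraction yields \eqref{eq:small}.

If $p$ is not a sink, choose a primary edge $p\to q$ in $A$, as in Property~\ref{prop:key}. Suppose that \eqref{eq:small} holds for some $U$. Let $N_0=(\Pa(p)\cup\Pa(q))-p$, which is contained in $N=\An(q)-p-q$. Let $W=U\cup N_0\cup\{q\}$, so that $|W|\le3k$. Then
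\[
Y^q\ind P^p\mid Z_0,\qquad Z_0=(P^W,O^W,O^p,Y^{N_0}).
\]
The law of $Y^q$ given $(O^V,P^V,Y^N)$ is the kernel \eqref{eq:kernel}, which is a function of $(P^p,Z_0)$. By the last display, it is almost surely a function of $Z_0$ alone. Hence $Y^q\ind P^p\mid O^V,P^{V-p},Y^N$. We also have $Y^q\ind O^V\mid P^V,Y^N$. By intersection, \eqref{eq:local} vanishes, which contradicts Theorem~\ref{thm:main}.

Finally, let $q$ be a sink of $A$. Its parent set is the smallest $U\subseteq A-q$ with $|U|\le k$ such that $Y^q\ind(P^W,Y^W)\mid P^q,P^U,Y^U$ for all $W\subseteq(A-q)\setminus U$ with $|W|\le k$. Indeed, $\Pa(q)$ has this property. If $U$ has it, the choice $W=\Pa(q)\setminus U$ shows that $K_q$ is a function of $(P^q,P^U,Y^U)$. Then $\Pa(q)=\Pa_A(q)\subseteq U$.
\end{proof}

\subsection{Number of Observations}

For linear Gaussian series, we can dispense with perfect information and allow cycles. Let $X$ be the stationary solution of
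\[
X_t=\sum_{h=0}^{\gamma}\Phi_hX_{t-h}+\xi_t ,
\]
where $\Phi_0$ has zero diagonal and $\det(\mathrm{Id}-\sum_h\Phi_hz^h)\neq0$ for $|z|\le1$. The noises $\xi^q_t$ are independent centered Gaussian variables, with unknown variances $\sigma_q^2\ge\sigma^2>0$.

We assume that \emph{feedback is lagged}: no instantaneous edge lies on a directed cycle of the summary graph $\G$. This includes all acyclic summary graphs and all models without instantaneous relations. The strongly connected components of $\G$, called components below, form a DAG. For constants $L$, $M$ and $0<\beta\le1$, we assume the following.
\begin{enumerate}
\item[(H1)] Every row sum and every column sum of $\sum_h|\Phi_h|$ is at most $L-1$, with absolute values taken entrywise.
\item[(H2)] Each series has bounded spectrum: $\Var(\sum_sc_sX^q_s)\le M\sum_sc_s^2$ for all finite real sequences $(c_s)$.
\item[(H3)] Every edge $p\to q$ satisfies $\max_h|\Phi_h[q,p]|\ge\beta$. For every primary edge $C\to D$ between components, there is an $h\ge1$ such that the matrix
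\begin{equation}\label{eq:block}
\Phi_h[D,C]+\Phi_0[D,C]\,\Phi_h[C,C]
\end{equation}
has an entry of modulus at least $\beta$.
\end{enumerate}
The second part of (H3) is a quantitative form of Property~\ref{prop:suff}(c). Exact cancellations such as that of Example~\ref{ex:cancel} remain allowed.

\begin{Theorem}\label{thm:sample}
Let $0<\delta<1$. Given $\gamma$, $L$, $\sigma$ and $\beta$, one can recover $\G$ from $X_1,\dots,X_T$ with probability at least $1-\delta$, by solving at most $d^2$ linear programs with $O(d\gamma)$ variables and constraints, provided that
\[
T\ \ge\ 2\gamma+\frac{2304\,M^2L^6}{\sigma^4\beta^2}\,\ln\frac{4d^2(2\gamma+1)^2}{\delta}.
\]
Conversely, for $d\ge3$, $L=2$, $M=1$ and $\sigma^2=1/2$, any estimator that succeeds with probability at least $1/2$ on all these models needs $T\ge\beta^{-2}\ln((d-1)/4)$.
\end{Theorem}

\begin{proof}
\emph{Covariances.} Put $\varepsilon=\beta\sigma^2/(6L^3)$, $n=T-2\gamma$ and $x=\ln(4d^2(2\gamma+1)^2/\delta)$. Since $M\ge\sigma^2$, we have $x\le n$. Let $\widehat{\Cov}$ denote the empirical second moments of $(X_{t-2\gamma},\dots,X_t)$ over the $n$ available windows.

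By \cite[Lemma~1]{Laurent}, a weighted sum of independent $\chi^2_1$ variables with nonnegative weights $\lambda$ is within $2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x$ of its mean with probability at least $1-2e^{-x}$. Consider the sum or the difference of two coordinates of the window. By (H2), its $n$ successive values have a covariance matrix of norm at most $4M$. Its empirical second moment is therefore within $16M\sqrt{x/n}$ of its variance, with probability at least $1-2e^{-x}$. By polarization and a union bound, with probability at least $1-\delta$, every empirical covariance is within $8M\sqrt{x/n}\le\varepsilon$ of its true value. We work on this event.

\emph{The estimator.} We maintain a set $S$, initially empty. Let $Z$ list the scalar variables in $(P^V,Y^S)$, and let $Z'$ list those in $(X_{t-2\gamma},\dots,X_{t-1},Y^S)$. Call $q\notin S$ \emph{feasible} if some vector $\hat\theta_q$ satisfies
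\begin{equation}\label{eq:lp}
\|\hat\theta_q\|_1\le L-1,\qquad \big\|\widehat{\Cov}(Y^q-\hat\theta_q\cdot Z,\,Z')\big\|_\infty\le L\varepsilon .
\end{equation}
For feasible $q$, choose any solution. Let $\widehat{\Pa}(q)$ be the set of series $p\neq q$ that have a coefficient of modulus greater than $\beta/2$ in $\hat\theta_q$.

Call a nonempty set $F\subseteq V\setminus S$ \emph{closed} if every $q\in F$ is feasible and satisfies $\widehat{\Pa}(q)\subseteq S\cup F$. A smallest closed set can be found by a graph search from each vertex. We choose one, output $\widehat{\Pa}(q)$ for its elements, add it to $S$, and repeat.

It suffices to prove the following for an ancestral set $S\neq V$: a closed set exists, and every smallest one is a component whose external parents lie in $S$ and on which $\widehat{\Pa}=\Pa$.

\emph{Accuracy of feasible solutions.} Substituting the equations at time $t$ of the series outside $S$ into one another gives $Y^q=\theta_q\cdot Z+\eta_q$ for $q\notin S$. Here $\eta_q$ is a linear combination of the $\xi^p_t$ with $p\notin S$. As $S$ is ancestral, $\eta_q$ is independent of $Z'$.

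Index variables by pairs $v=(p,s)$, and write $\xi_w=\sum_v\alpha_{wv}X_v$ and $X_v=\sum_w\psi_{vw}\xi_w$. Then $\sum_w\psi_{vw}\alpha_{wz}=\mathbf 1_{v=z}$. Let $\Omega$ consist of all pairs with $s<t$ and of the pairs $(p,t)$ with $p\in S$. For each index $z$ of $Z$, define
\[
\zeta_z=\sum_{w\in\Omega}\alpha_{wz}\,\xi_w/\Var(\xi_w).
\]
If $v\in\Omega$, then $\psi_{vw}=0$ for $w\notin\Omega$, so $\Cov(X_v,\zeta_z)=\mathbf 1_{v=z}$. Only noises at times from $t-\gamma$ to $t$ occur in $\zeta_z$. It is thus a linear combination of $Z'$, and by (H1) its coefficients have $\ell_1$-norm at most $L^2/\sigma^2$. By \eqref{eq:lp}, $\|\Cov(Y^q-\hat\theta_q\cdot Z,Z')\|_\infty\le2L\varepsilon$. Hence
\[
|\theta_{q,z}-\hat\theta_{q,z}|=\big|\Cov(Y^q-\hat\theta_q\cdot Z,\zeta_z)\big|\le 2L^3\varepsilon/\sigma^2=\beta/3 .
\]
So $\widehat{\Pa}(q)$ contains every series $p\ne q$ with a coefficient of modulus at least $\beta$ in $\theta_q$, and no series whose coefficients in $\theta_q$ all vanish.

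\emph{Closed sets.} The vector $\theta_q$ involves only ancestors of $q$, and the instantaneous parents of $q$ lie outside its component. For $q$ in a component $D$ disjoint from $S$, this has three consequences.
\begin{enumerate}
\item[(1)] For $p\in D$ and $h\ge1$, the coefficient of $X^p_{t-h}$ in $\theta_q$ is $\Phi_h[q,p]$. Indeed, no instantaneous parent of $q$ descends from $D$.
\item[(2)] Let $C\to D$ be primary, with $C$ disjoint from $S$. The coefficients of $X^C_{t-h}$ in $\theta_q$ form row $q$ of \eqref{eq:block}. Indeed, an instantaneous parent of $q$ that descends from $C$ must lie in $C$, and (1) applies to it.
\item[(3)] If all parents of elements of $D$ lie in $S\cup D$, then $\theta_q$ lists the coefficients of the equation of $q$. It satisfies \eqref{eq:lp}, so $q$ is feasible, $\widehat{\Pa}(q)=\Pa(q)$ by (H3), and $D$ is closed.
\end{enumerate}
Fix a topological order of the components. By (3), the first component outside $S$ is closed.

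Now let $F$ be any closed set. By (1), (H3) and strong connectivity, $F$ is a union of components. Let $D$ be the first of them. Suppose that $D$ has a parent component outside $S$, and let $C$ be the last one. The descendants of $C$ are outside $S$, so the edge $C\to D$ is primary. By (2) and (H3), $F$ meets $C$, which contradicts the choice of $D$. Thus (3) applies to $D$. If $F$ is a smallest closed set, then $F=D$. This proves the upper bound.

\emph{Lower bound.} We use a standard Fano argument, as in \cite{Veedu}. For each $p<d$, consider the model with $X^d_t=\beta X^p_{t-1}+\xi^d_t$ and $X^q_t=\xi^q_t$ for $q<d$, all noises having variance $1/2$. These $d-1$ models satisfy the assumptions and have distinct graphs. Even if $X^1_0,\dots,X^{d-1}_0$ are revealed, the Kullback--Leibler divergence of each from the model without edges is $T\beta^2/2$. By Fano's inequality, the average error probability is at least $1-(T\beta^2/2+\ln2)/\ln(d-1)$. Requiring this to be at most $1/2$ gives the claim.
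\end{proof}

With unrestricted mechanisms, lagged feedback can destroy identifiability even when all outflows are positive.

\begin{Example}\label{ex:feedback}
Let $X^1_t$ and $X^2_t$ be independent uniform pairs of bits, drawn afresh at each instant, and let $b(\cdot)$ be the first bit of a pair. With addition modulo $2$ and independent Bernoulli$(1/4)$ noise bits, set
\[
X^3_t=X^1_t+\big(b(X^2_{t-1}),b(X^4_{t-1})\big)+\xi_t,\qquad
X^4_t=X^2_t+\big(b(X^1_{t-1}),b(X^3_{t-1})\big)+\xi'_t .
\]
The sources are $1$ and $2$, the only cycle is the lagged cycle between $3$ and $4$, and $\Out(p;V)>0$ for every $p$. However, $(X^3_t,X^4_t)$ is uniform and independent of the past and of $(\xi_t,\xi'_t)$. Solving the equations for $X^1_t$ and $X^2_t$ gives a model with the same distribution, with sources $3$ and $4$ and a lagged cycle between $1$ and $2$.
\end{Example}

\section{Discussion and Conclusions}\label{sec:concl}

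Faithfulness is not needed to recover an acyclic summary causal graph. Under intersection and minimality, the exact requirement is that each edge of the transitive reduction carry information from the past of its cause. This requirement can be checked from the distribution, and the oriented graph can be found with an optimal number of tests. When the requirement fails, polynomially many tests still give every ancestral relation that the distribution determines.

The results have several limits. The optimal count relies on tests that involve many series, while the small tests of Property~\ref{prop:small} are more numerous. The finite-sample guarantee covers linear Gaussian models only, and it is optimal in $d$ and $\beta$ for fixed values of the other constants. With hidden causes or different sampling rates, we recover ancestors but not direct edges. Example~\ref{ex:feedback} shows that a nonparametric theory of feedback needs a further condition. Finally, we have not evaluated the algorithms experimentally.

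\end{document}
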